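# Balancing Arbitrary Covariates at Critical Hölder Smoothness: A Logarithm for Odd Interaction Orders and an Iterated Logarithm for Even Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess variance of the Horvitz–Thompson estimator when the covariate law on $[0,1]^d$ is unrestricted. The prognostic function is a sum of $q$-variate components whose Hölder-$s$ norms sum to at most one, with $d>q$ and $0<s\le q/2$. Put $B=\binom dq$. At the critical smoothness $s=q/2$, and for $n\ge16B$, the worst-case scaled excess has order $(B/n)\log(n/B)$ for odd $q$ and $(B/n)\log\log(n/B)$ for even $q$. We also determine the whole transition to the subcritical order $(B/n)^{2s/q}$, with constants depending only on $q$. One design attains the bound for every covariate array and every $s$ in this range. For pairwise Sobolev models, the known logarithm-free endpoint rate under uniform sampling fails by a factor of order at least $\log n$ along a sequence of singular laws whose bivariate marginal densities converge uniformly to one.

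## 1 Introduction

This paper asks how far logarithm-free covariate balance extends beyond uniform sampling. Its starting point is a recent result, cited as [S], on prognostic functions built from main effects and pairwise interactions. For independent uniform covariates and a pooled Sobolev budget, [S] proves that the minimax scaled excess variance has order $\min\{1,(B/n)^s\}$, where $B=\binom d2$ and $0<s\le1$. No logarithm appears even at $s=1$. The proof uses the translation invariance of the uniform law on a torus.

We show that the endpoint conclusion itself depends on the sampling law, and we measure the loss. Suppose the Lipschitz norms of the pairwise components sum to at most one. For centered functions and uniform covariates, [S] gives excess $O(B/n)$. For the worst covariate law, with $d\ge3$ and $n\ge16B$, the best possible order is
$$\frac Bn\,\log\log\frac nB .$$
The lower bound holds even if the design knows the law. The upper bound holds conditionally on every covariate array.

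This is one case of a parity rule. For components of $q<d$ variables, the critical smoothness is $q/2$. The extra factor there is a logarithm if $q$ is odd and an iterated logarithm if $q$ is even. The reason is that a function of half-integer Hölder smoothness can use its whole budget at every scale. At integer smoothness, the top derivative is square integrable, so the scales must share one budget.

The converse places units at many small distances from a surface on which the components of the prognostic function cancel. A random function is then built whose values at units of different scales are uncorrelated, so that no assignment can offset one scale against another. For even $q$, the function consists of logarithmic spikes, and a stopping rule keeps its top derivative bounded. The attaining design comes from a matching bound on Kolmogorov widths.

Sections 2–6 give related work, the setup, the results, the design, and a discussion. The appendices contain the proofs.

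## 2 Related work

The criterion is that of Cytrynbaum [2026] and belongs to the minimax approach to design of Kallus [2018]. Cytrynbaum uses the Gram–Schmidt walk [Bansal et al., 2019; Harshaw et al., 2024] to obtain the order $(d^2\log n/n)^{s\wedge1}$ for pairwise Sobolev models, assuming a joint covariate density bounded above and below. Under uniform sampling, [S] removes the logarithm and proves a matching converse. Neither paper shows that any unbounded factor beyond $d^2/n$ can be necessary at $s=1$. Our characterization drops all conditions on the covariates but uses a smaller function class, so it does not contain either result.

The closest lower bound comes from discrepancy theory. Building on Newman et al. [2012], Franks [2018] exhibits six permutations with root-mean-square discrepancy of order $\sqrt{\log n}$. Since $t\mapsto\mathbf 1_{[0,t]}$ is $\frac12$-Hölder into $L^2$, this is a Hilbert-valued counterpart of our case $q=1$ in fixed dimension. We know of no earlier counterpart of the iterated logarithm or the parity rule.

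Several tools are borrowed. Lemma 1 is a version of the boundary rounding of Beck and Fiala [1981] and [S]. Protecting leading singular directions appears in Larsen [2017], and passing from signings to distributions by minimax duality appears in Dadush et al. [2019]. Logarithmic spikes are the extremal functions of Moser [1971]. Our frequency splitting is in the spirit of Brezis and Gallouet [1980], and square summability across scales for Lipschitz functions goes back to Dorronsoro [1985]. Apart from textbook facts, the proofs of Theorems 1–3 import one result, the isotropic signing bound of [S], restated as Lemma 5.

## 3 Setup and assumptions

Fix an integer $q\ge1$ and write $\kappa=q/2$. We take integers $n\ge1$ and $d>q$, and a real $0<s\le\kappa$. The positive constants $c,C$ depend only on $q$ and may change from line to line.

### 3.1 Components and regularity

Write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. For a scalar or vector function on $\mathbb R^q$, let
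$$\|g\|_s=\max_{i\le r}\|\nabla^ig\|_\infty+\sup_{y\ne y'}\frac{|\nabla^rg(y)-\nabla^rg(y')|}{|y-y'|^\alpha}.$$
We use the elementary bounds
$$\|g\|_s\le C\|g\|_\kappa,\qquad \|g(\cdot/h)\|_s\le h^{-s}\|g\|_s\quad(0<h\le1).\tag{1}$$
Multiplication by a fixed smooth cutoff and composition with a fixed linear map are bounded in this norm, uniformly in $s\le\kappa$.

**Definition 1.** (Hölder interaction class) The class $\mathcal C_{d,s}$ consists of the functions on $[0,1]^d$ of the form
$$m(x)=\sum_{S\subset\{1,\dots,d\},\ |S|=q}g_S(x_S),\qquad \sum_S\|g_S\|_s\le1 .$$
Its members with Lebesgue integral zero form $\mathcal C^0_{d,s}$.

For $q=2$ we also refer to the class $\mathcal H_{d,1}$ of [S]. It consists of centered sums of canonical (ANOVA) main and pair effects whose squared $H^1$ restriction norms sum to at most one. Canonical effects are obtained by integrating out coordinates, which is bounded on $H^1$. Hence $\mathcal C^0_{d,1}\subset C\,\mathcal H_{d,1}$.

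### 3.2 Assignment and signing loss

A design $\pi$ is a Borel kernel from covariate arrays $x=(x_1,\dots,x_n)$ to signs $Z\in\{-1,1\}^n$, with $\mathbb E_{\pi(x)}Z=0$. It uses no outcome information.

**Definition 2.** (Loss and risk) For a covariate law $P$ and a function class $\mathcal F$, put
$$\ell(\pi,m;x)=\frac4n\,\mathbb E_{\pi(x)}\Big(\sum_iZ_im(x_i)\Big)^2,\qquad R(\mathcal F;P)=\inf_\pi\sup_{m\in\mathcal F}\int\ell(\pi,m;x)\,P^{\otimes n}(dx).$$
The design in the infimum may depend on $P$.

This loss is an excess variance. Take i.i.d. units with square-integrable potential outcomes, midpoint $\bar Y=(Y(1)+Y(0))/2$, and $m(X)=\mathbb E[\bar Y\mid X]$. The Horvitz–Thompson estimator $\hat\theta$ equals the sample average effect plus $(2/n)\sum_iZ_i\bar Y_i$. Fairness therefore gives
$$n\operatorname{Var}\hat\theta=\operatorname{Var}\big(Y(1)-Y(0)\big)+4\,\mathbb E\operatorname{Var}(\bar Y\mid X)+\int\ell(\pi,m;x)\,P^{\otimes n}(dx).$$
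The first two terms form the usual efficiency bound. This is the identity of Cytrynbaum [2026, Proposition 2.3], and the calculation needs no density.

## 4 Main results

### 4.1 Distribution-free capacity

With the convention $1/0=\infty$, define
$$B=\binom dq,\qquad N=\max\{1,n/B\},\qquad \omega_s=\min\Big\{\frac1{q-2s},\ \log N\Big\},$$
$$\Lambda(w)=\begin{cases}1+w,&q\text{ odd},\\ 1+\log(1+w),&q\text{ even},\end{cases}\qquad a_s(n,d)=N^{-2s/q}\Lambda(\omega_s).$$

**Theorem 1.** (Capacity for arbitrary covariates) For every $q\ge1$, $d>q$ and $n\ge1$, there is a design $\pi^\star$ such that, simultaneously for all $0<s\le q/2$,
$$c\,a_s(n,d)\le\sup_PR(\mathcal C_{d,s};P)\le\sup_x\sup_{m\in\mathcal C_{d,s}}\ell(\pi^\star,m;x)\le C\,a_s(n,d).$$
Here $P$ ranges over all Borel laws on $[0,1]^d$, and $x$ over all covariate arrays.

For fixed $s<q/2$, the factor $\Lambda(\omega_s)$ is bounded. For pairwise models it grows like $\log(1/(1-s))$ as $s\uparrow1$, until it reaches order $\log\log N$.

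### 4.2 An independent-prior converse

**Theorem 2.** (Lower bound for every assignment) For every $q\ge1$, $d>q$, $n\ge1$ and $0<s\le q/2$, there are a finitely supported covariate law $P$ and a finitely supported prior on $\mathcal C^0_{d,s}$ such that
$$\frac4n\,\mathbb E_{X\sim P^{\otimes n}}\min_{z\in\{-1,1\}^n}\mathbb E_m\Big(\sum_iz_im(X_i)\Big)^2\ge c\,a_s(n,d).$$

The prior is independent of the sample, while the minimizing assignment may use all of it.

### 4.3 Nearly uniform marginals

Each component involves only $q$ coordinates. One might therefore expect nearly uniform $q$-dimensional marginals to restore the logarithm-free rate. They do not.

**Theorem 3.** (Failure under nearly uniform marginals) Let $d>q$, and let $n$ exceed a constant depending only on $q$. Call a law *nearly uniform* if each of its $q$-dimensional marginals has a density $f$ with $\|f-1\|_\infty\le n^{-3/8}$.

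1. Some nearly uniform law $P_n$ satisfies $R(\mathcal C^0_{d,q/2};P_n)\ge c(\log n)/n$ if $q$ is odd, and $R(\mathcal C^0_{d,q/2};P_n)\ge c(\log\log n)/n$ if $q$ is even.
2. For $q=2$, some nearly uniform law $P_n'$ satisfies $R(\mathcal H_{d,1}\cap C^\infty;P_n')\ge c(\log n)/n$.

For $q=2$ and fixed $d$, both risks are $O(1/n)$ under the uniform law, by [S, Theorem 1].

## 5 A distribution-free assignment law

The design balances all smoothness levels at once, after normalizing each by its target rate. Put
$$\rho_s=N^{1-2s/q}\Lambda(\omega_s)\ge1.$$
A *test* is a function $f(x)=g(x_S)$ with $|S|=q$ and $\|g\|_s^2\le1/\rho_s$ for some $s\in(0,\kappa]$.

**Proposition 1.** (Simultaneous balance) There is a constant $C_0$, depending only on $q$, with the following property. If $n>B$, then for every array $x$ some law $\nu_x$ on $\{-1,1\}^n$, invariant under $z\mapsto-z$, satisfies
$$\mathbb E_{\nu_x}\Big(\sum_iZ_if(x_i)\Big)^2\le C_0B\qquad\text{for every test }f.$$
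The map $x\mapsto\nu_x$ can be chosen Borel.

**Algorithm 1.** (Assignment law $\pi^\star$)

1. If $n\le B$, draw independent fair signs.
2. If $n>B$, draw $Z$ from $\nu_x$.

The law depends on neither $s$ nor $P$. Its symmetry makes it fair.

## 6 Discussion and extensions

### 6.1 The role of several components

The condition $d>q$ cannot be dropped. If $d=q\le2$, order the units along a $1/q$-Hölder curve that fills the cube, and randomize within consecutive pairs. If $\Delta_k$ are the parameter gaps within pairs, the imbalance has variance at most
$$1+C\sum_k\Delta_k^{2s/q}\le Cn^{1-2s/q}.$$
This classical matching design incurs no extra factor. For pairwise Lipschitz models, the iterated logarithm therefore appears exactly when a third covariate is added.

### 6.2 Limitations and future work

The upper bound uses Hölder norms and a summed budget. We do not claim it for the larger pooled Sobolev class of [S]. The design is obtained by convex duality, and we give no running-time bound.

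The laws in Theorem 3 depend on $n$ and have no joint density. That theorem shows that conditions on bivariate marginals do not suffice for the endpoint rate of [S]. It leaves open the question, raised there, of attainment under a joint density bounded above and below.

# Appendices

## A Width budget and assignment bounds

For a compact subset $F$ of a finite-dimensional real Hilbert space, the Kolmogorov widths are
$$\delta_k(F)=\min_{\dim V\le k}\ \max_{v\in F}\operatorname{dist}(v,V),\qquad k\ge0,$$
where $V$ ranges over linear subspaces.

### A.1 Rounding

**Lemma 1.** (Signs from widths) If $F=\{v_1,\dots,v_n\}$, then
$$\min_{z\in\{-1,1\}^n}\Big\|\sum_iz_iv_i\Big\|^2\le16\sum_{k=0}^n\delta_k(F)^2.$$

*Proof.* Start from $u=0\in[-1,1]^n$, and call $i$ active if $|u_i|<1$. The process is in phase $j\ge0$ when the active count $r$ satisfies $2^{j-1}<r\le2^j$. Put $k_j=\lfloor2^{j-2}\rfloor$, and let $V_j$ attain $\delta_{k_j}$.

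In phase $j$, consider the vectors $\Delta\in\mathbb R^n$ supported on active coordinates with $\sum_i\Delta_iv_i\perp V_j$. They form a space of dimension at least $r-k_j\ge r/2$. On this space, $\sum_i\Delta_iv_i$ is unchanged if each $v_i$ is replaced by its component orthogonal to $V_j$. The map $\Delta\mapsto\sum_i\Delta_iv_i$ therefore has squared Hilbert–Schmidt norm at most $r\delta_{k_j}^2$ there. Thus some unit vector $\Delta$ in the space satisfies $\|\sum_i\Delta_iv_i\|^2\le2\delta_{k_j}^2$.

Replace $u$ by $u+t\Delta$, where $t$ takes the two extreme values that keep $u$ in the cube, with probabilities making $\mathbb Et=0$. Another coordinate becomes inactive, so the process ends at a sign vector.

In conditional expectation, a step increases $|u|^2$ by $\mathbb Et^2$ and increases $\|\sum_iu_iv_i\|^2$ by at most $2\delta_{k_j}^2\mathbb Et^2$. During phase $j$, the net increase of $|u|^2$ is at most $2^j$. The final expected squared norm is thus at most $\sum_j2^{j+1}\delta_{k_j}^2$, summed over $2^{j-1}<n$.

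The terms $j=0,1$ total at most $6\delta_0^2$. For $j\ge2$, monotonicity of the widths bounds the $j$th term by $16\sum_{2^{j-3}<k\le2^{j-2}}\delta_k^2$. ∎

### A.2 The width budget

**Lemma 2.** (Widths of a random Hölder function) Let $g$ be a random function and $s\in(0,\kappa]$ a random exponent on a finite probability space $\Omega$, with $\|g\|_s^2\le1/\rho_s$ always. Then $F=\{g(y):y\in[0,1]^q\}\subset L^2(\Omega)$ satisfies
$$\sum_{0\le k\le N}\delta_k(F)^2\le C.$$

*Proof.*

1. *Smoothing.* Multiply $g$ by a cutoff equal to one on $[0,1]^q$ and supported in $(-1,2)^q$, and extend with period four. This changes $\|g\|_s$ by at most a factor $C$. Expand $g=\sum_\xi\hat g(\xi)\phi_\xi$ in the real orthonormal basis
$$\phi_\xi(y)=\cos(\pi\xi\cdot y/2)+\sin(\pi\xi\cdot y/2),\qquad \xi\in\mathbb Z^q.$$
Here $|\xi|$ denotes the maximum norm. The number of frequencies with $|\xi|\le R$ is at most $\max\{1,(3R)^q\}$.

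   Fix a smooth even $\chi:\mathbb R^q\to[0,1]$, equal to one near zero and supported in $(-1,1)^q$. Put $\Pi_Rg=\sum_\xi\chi(\xi/R)\hat g(\xi)\phi_\xi$. This is convolution with a dilated Schwartz kernel of integral one whose higher moments vanish. Taylor's formula gives
$$\|g-\Pi_Rg\|_\infty\le CR^{-s}\|g\|_s.\tag{2}$$
Also $\delta_k^2\le\delta_0^2\le\mathbb E\rho_s^{-1}\le1$ for every $k$.

2. *Odd $q$.* For $k\ge3^q$, take $R=k^{1/q}/3$ and let $V$ be the span of the random variables $\hat g(\xi)$ with $|\xi|\le R$. By (2), and by the last bound of Step 1 for smaller $k$,
$$\delta_k^2\le C\,\mathbb E\big[\rho_s^{-1}(k+1)^{-2s/q}\big].$$
The claim follows from
$$\sum_{0\le k\le N}(k+1)^{-2s/q}\le2+\int_1^Nt^{-2s/q}\,dt\le CN^{1-2s/q}(1+\omega_s).$$

3. *Even $q$: cumulative energy.* Now $\kappa$ is an integer. For $R\ge1$, the $\kappa$th difference of $g$ with step $1/R$ in coordinate $a$ is bounded by $CR^{-s}\|g\|_s$. Its Fourier multiplier has modulus at least $(|\xi_a|/R)^\kappa$ when $|\xi|\le R$. Parseval's identity and summation over $a$ give
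$$\sum_{|\xi|\le R}|\xi|^q\hat g(\xi)^2\le CR^{q-2s}\|g\|_s^2.\tag{3}$$

4. *Factorial bands.* Put $R_j=N^{1/q}/j!$ for $j\ge0$, and let $j_*$ be the largest $j$ with $R_j\ge1$. Then $j_*\le1+\log_2N$. Each integer $k\in[1,N]$ satisfies $R_{j+1}^q<k\le R_j^q$ for exactly one $j\in[1,j_*]$. Define
$$I_j=\{\xi:R_{j+1}/6<|\xi|\le R_{j-1}\},\qquad \mathcal E_j=\sum_{\xi\in I_j}|\xi|^q\hat g(\xi)^2.$$

   The part of $\Pi_{R_{j-1}}g(y)$ with frequencies in $I_j$ equals $A_j\varphi_j(y)$. Here $\varphi_j(y)=(|\xi|^{-\kappa}\phi_\xi(y))_{\xi\in I_j}$, and $A_j:\mathbb R^{I_j}\to L^2(\Omega)$ has columns $\chi(\xi/R_{j-1})|\xi|^\kappa\hat g(\xi)$. Since $R_{j-1}/R_{j+1}=j(j+1)$,
$$|\varphi_j(y)|^2\le2\sum_{\xi\in I_j}|\xi|^{-q}\le C\log(j+1),\qquad \|A_j\|_{\rm HS}^2\le\mathbb E\mathcal E_j.$$

   For $k$ in the $j$th range, at most $\lceil k/2\rceil$ frequencies satisfy $|\xi|\le R_{j+1}/6$. Let $V$ be spanned by their coefficients and by the $\lfloor k/2\rfloor$ leading left singular vectors of $A_j$. Writing $\sigma_i$ for singular values, we obtain
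$$\delta_k^2\le C\log(j+1)\,\sigma_{\lfloor k/2\rfloor+1}(A_j)^2+2\,\mathbb E\|g-\Pi_{R_{j-1}}g\|_\infty^2.$$
Each singular value is used at most twice. Hence (2) gives
$$\sum_{1\le k\le N}\delta_k^2\le C\,\mathbb E\sum_{j=1}^{j_*}\Big[\log(j+1)\,\mathcal E_j+R_j^qR_{j-1}^{-2s}\|g\|_s^2\Big].\tag{4}$$

5. *Summation.* Fix a realization and put $\beta=q-2s$. The second terms in (4) sum to at most $C$, because
$$R_j^qR_{j-1}^{-2s}=j^{-q}R_{j-1}^\beta\le j^{-2}N^{\beta/q}.$$

   If $I_j$ meets $I_l$ with $j<l$, then $(l-1)!/(j+1)!<6$, so $l\le j+3$. Each frequency therefore lies in at most four bands. Using $\log(j+1)\le\sum_{l\le j}1/l$ and (3),
$$\sum_{j\le j_*}\log(j+1)\,\mathcal E_j\le\sum_{l\le j_*}\frac1l\sum_{j=l}^{j_*}\mathcal E_j\le CN^{\beta/q}\|g\|_s^2\sum_{l\le j_*}\frac{((l-1)!)^{-\beta}}l.$$
The last sum is at most $1+\log j_*$. For $\beta>0$ it is also at most $C+\log(2+1/\beta)$: split at $l=2+1/\beta$ and use $(l-1)!\ge2^{l-2}$. It is thus at most $C\Lambda(\omega_s)$, and the whole expression is at most $C\rho_s\|g\|_s^2\le C$. ∎

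## B Independent-prior converse

### B.1 Flat fields

Call a smooth field $G=(G_1,\dots,G_q):\mathbb R^q\to\mathbb R^q$ *flat* if
$$\sum_{a=1}^q\partial_a^kG_a=0\qquad(k=1,\dots,q-1).$$
For $q=2$ this means divergence-free. Flatness is preserved by translations, dilations and linear combinations. With $e_a$ the coordinate vectors, define
$$T_tG(p)=\sum_{a=1}^q\big[G_a(p)-G_a(p+te_a)\big].$$
For a flat field, Taylor's formula gives
$$|T_tG(p)|\le C|t|^q\|\nabla^qG\|_\infty.\tag{5}$$

**Lemma 3.** (Flat bump) There is a flat field $W$, compactly supported in $\{|y|<1/2\}$ and constant on $\{|y|\le1/4\}$, with $\sum_aW_a(0)=1$.

*Proof.* Let $P_a(\xi)$ be the cofactors of the first row of the Vandermonde matrix $(\xi_a^k)_{0\le k<q,\ 1\le a\le q}$. They are homogeneous of degree $q(q-1)/2$. Cofactor expansion shows that $\sum_a\xi_a^kP_a=0$ for $1\le k<q$, and that $\sum_aP_a$ is the determinant, a nonzero polynomial.

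Choose a multiple $\Phi$ of a monomial of that degree with $\sum_aP_a(\partial)\Phi=1$. Let $\chi_0$ be a smooth cutoff, compactly supported in $\{|y|<1/2\}$ and equal to one near $\{|y|\le1/4\}$. Take $W_a=P_a(\partial)(\chi_0\Phi)$. ∎

### B.2 A random field with uncorrelated scales

Call positive integers $(K,J)$ *admissible* if $K=1$ when $q$ is odd, and $J\le2^{qK}/K$ when $q$ is even. Given such a pair and an even integer $L_1\ge2$, put
$$b=K2^{-\kappa K},\qquad M=M_016^K,\qquad L_j=L_1M^{j-1},\qquad h_j=1/L_j\quad(1\le j\le J).$$
Here $M_0$ is a large even integer depending only on $q$.

At level $j$, partition $[0,1]^q$ into *cells* of side $h_j$ and into *blocks* of side $2h_j$. A cell center $p=h_j(i_1+\frac12,\dots,i_q+\frac12)$ has sign $\operatorname{sgn}(p)=(-1)^{i_1+\dots+i_q}$ and lies in a level-$j$ block $Q(p)$.

**Lemma 4.** (Multiscale prior) On a finite probability space, there are a smooth $1$-periodic random field $G$ and random variables $\theta_Q\in\{0,\pm1\}$, indexed by the blocks of all levels, with these properties.

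- **(a)** Always, $\|G\|_s\le Ch_1^{\kappa-s}$ for every $0<s\le\kappa$.
- **(b)** At every level-$j$ cell center, $T_{h_j/2}G(p)=b\,h_j^\kappa\operatorname{sgn}(p)\,\theta_{Q(p)}$.
- **(c)** The $\theta_Q$ are pairwise orthogonal. At each level, at least half of the blocks satisfy $\mathbb E\theta_Q^2\ge1/2$.

*Proof.*

1. *The spike.* Put
$$\Psi(y)=2^{-\kappa K}\sum_{k=0}^{K-1}W(2^ky).$$
This field is flat, and $\sum_a\Psi_a(0)=b$. The gradients of its summands are supported on disjoint annuli. Therefore
$$\|\nabla^i\Psi\|_\infty\le C\max\{1,2^{(i-\kappa)K}\}\qquad(0\le i\le q+1).\tag{6}$$
For even $q$, scaling also gives
$$\int|\nabla^\kappa\Psi|^2=C_1K2^{-qK},\qquad C_1=\int|\nabla^\kappa W|^2.\tag{7}$$
For a level-$j$ center $p$, let $\Psi_{j,p}$ be the periodic extension of $h_j^\kappa\Psi((y-p)/h_j)$. Within the unit cube, it is supported in the interior of the cell of $p$.

2. *The recursion.* Take independent fair signs $\zeta_Q$, and start from $U^0=G^0=0$. For a level-$j$ block, set $\theta_Q=\zeta_Q$ if $q$ is odd. If $q$ is even, set
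$$\theta_Q=\zeta_Q\,\mathbf 1\Big\{\sup_Q|\nabla^\kappa U^{j-1}|\le1+2\sqrt{C_1}\Big\}.$$
With sums over level-$j$ centers, define
$$U^j=U^{j-1}+\sum_p\operatorname{sgn}(p)\theta_{Q(p)}\Psi_{j,p},$$
$$G^j=G^{j-1}+\sum_p\big(\operatorname{sgn}(p)\theta_{Q(p)}-\varepsilon_{j,p}\big)\Psi_{j,p},\qquad \varepsilon_{j,p}=\frac{T_{h_j/2}G^{j-1}(p)}{b\,h_j^\kappa}.$$
Let $G=G^J$.

3. *Interpolation.* The points $p+h_je_a/2$ lie on boundaries of level-$j$ cells. Hence
$$T_{h_j/2}\Psi_{j,p'}(p)=b\,h_j^\kappa\,\mathbf 1\{p=p'\},$$
and (b) holds with $G^j$ in place of $G$. Since $M$ is even, these points and $p$ itself are cell corners at every later level. All later spikes vanish there, which proves (b).

4. *The corrections are small.* We show by induction that $|\varepsilon_{j,p}|\le2^{-qK}$. The corrections vanish at level one. If the bound holds before level $j$, then all earlier coefficients have modulus at most two. By (6) and disjointness of supports within a level,
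$$\|\nabla^qG^{j-1}\|_\infty\le C2^{\kappa K}\sum_{i<j}h_i^{-\kappa}\le C2^{\kappa K}(Mh_j)^{-\kappa}.$$
Since $G^{j-1}$ is flat, (5) gives
$$|\varepsilon_{j,p}|\le C2^{qK}M^{-\kappa}=CM_0^{-\kappa}2^{-qK}.$$
The constant does not depend on $M_0$, so a large $M_0$ closes the induction.

5. *Regularity.* By (1), it suffices to show that $\tilde G(y)=h_1^{-\kappa}G(h_1y)$ satisfies $\|\tilde G\|_\kappa\le C$. Put $\lambda_j=M^{1-j}$. For $i\le\kappa$, the $i$th derivative of the level-$j$ part of $\tilde G$ is bounded by $C\lambda_j^{\kappa-i}$. These bounds are summable when $i<\kappa$.

   For odd $q$, let $r=\kappa-\frac12$. Then
$$|\nabla^r\tilde G(y)-\nabla^r\tilde G(y')|\le C\sum_j\min\{\lambda_j^{1/2},|y-y'|\lambda_j^{-1/2}\}\le C|y-y'|^{1/2}.$$

   For even $q$, fix $y$ and consider the last level $j$, if any, that changes $\nabla^\kappa U^j(y)$. The block containing $y$ at that level has $\theta_Q\ne0$. Thus $|\nabla^\kappa U^J(y)|\le1+2\sqrt{C_1}+C$. By Step 4,
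$$\|\nabla^\kappa(G-U^J)\|_\infty\le CJ2^{-qK}\le C.$$
Hence $\|\nabla^\kappa\tilde G\|_\infty=\|\nabla^\kappa G\|_\infty\le C$. This proves (a).

6. *Few blocks are stopped.* Each $\theta_Q$ is $\zeta_Q$ times a function of signs from earlier levels, so the $\theta_Q$ are orthogonal. This proves (c) for odd $q$.

   For even $q$, put $v(y)=\sum_{j,p}|\nabla^\kappa\Psi_{j,p}(y)|^2$. By (7) and admissibility, $\int_{[0,1]^q}v\le C_1$. At least half of the level-$j$ blocks therefore contain a point $y$ with $v(y)\le2C_1$.

   Fix such a block and point. Each level has at most one nonzero term at $y$, so orthogonality gives $\mathbb E|\nabla^\kappa U^{j-1}(y)|^2\le2C_1$. With probability at least $1/2$, we then have $|\nabla^\kappa U^{j-1}(y)|\le2\sqrt{C_1}$. Moreover, (6) gives
$$\|\nabla^{\kappa+1}U^{j-1}\|_\infty\le C2^K/(Mh_j).$$
For large $M_0$, the derivative $\nabla^\kappa U^{j-1}$ thus varies by at most one over the block. Hence $\theta_Q\ne0$ with probability at least $1/2$. ∎

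We record how to choose the parameters. For every $w\ge0$, some admissible pair satisfies
$$(J-1)\log M\le\frac w{2q},\qquad Jb^2\ge c\,\Lambda(w).\tag{8}$$
For odd $q$, take $K=1$ and $J=1+\lfloor w/(2q\log M)\rfloor$. For even $q$, the choice $J=\lfloor2^{qK}/K\rfloor$ gives $Jb^2\ge K/2$ and $J\log M\le C_22^{qK}$, where $C_2$ depends only on $q$. Take the largest $K\ge1$ with $C_22^{qK}\le w/(2q)$. If there is none, then $w$ is bounded and $K=J=1$ suffices.

### B.3 The signing bound

**Lemma 5.** (Isotropic signing; [S, Lemma 7]) Let $v_1,\dots,v_k$ be i.i.d. in $\mathbb R^r$ with $\mathbb Ev_1v_1^{\mathsf T}=I_r$. If $r\ge4096k$, then
$$\mathbb E\min_{z\in\{-1,1\}^k}\Big|\sum_iz_iv_i\Big|^2\ge kr/2.$$

Let $D\ge q$, $B'=\binom Dq$, $\gamma=2^{-q-15}$ and $L_1\ge2^{16}$. Thus $\gamma L_j^q\ge1$ for every $j$. Choose numbers
$$0<\mu_j\le\gamma B'L_j^q,\qquad \sum_j\mu_j\le n.$$
A *latent unit* $(p,t)\in[0,1]^D\times[0,1]$ has level $j$ with probability $\mu_j/n$. In that case $t=h_j/2$, and the coordinates of $p$ are independent and uniform on $\{h_j(i+\frac12):0\le i<L_j\}$. With the remaining probability the unit is *idle*, and $(p,t)=0$.

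**Lemma 6.** (Imbalances add across scales) Draw $n$ latent units $(p_i,t_i)$, the field $G$, and a uniform $q$-subset $S$ of $\{1,\dots,D\}$, all independently. Then
$$\mathbb E\min_z\mathbb E_{G,S}\Big(\sum_iz_i\,T_{t_i}G(p_{i,S})\Big)^2\ge\frac{b^2}{16}\sum_{j=1}^J\mu_jL_j^{-q}.$$

*Proof.* Call $Q$ good if $\mathbb E\theta_Q^2\ge1/2$. For a level-$j$ unit, let $\psi_j(p)$ be the vector with entries $\mathbf 1\{p_S\in Q\}\operatorname{sgn}(p_S)$, indexed by all $q$-subsets $S$ and all good level-$j$ blocks $Q$. Idle units contribute zero. By Lemma 4(b,c), for every sample and every $z$,
$$\mathbb E_{G,S}\Big(\sum_iz_i\,T_{t_i}G(p_{i,S})\Big)^2\ge\sum_j\frac{b^2h_j^q}{2B'}\Big|\sum_{i\text{ of level }j}z_i\psi_j(p_i)\Big|^2.\tag{9}$$

There are $A=(L_j/2)^q$ blocks at level $j$. The parities of the $D$ cell indices are independent fair bits, independent of the block indices. Entries of $\psi_j$ with different $S$ are therefore orthogonal. Entries with the same $S$ and different $Q$ have disjoint supports. Hence $\sqrt A\,\psi_j$ has identity second-moment matrix. Its dimension satisfies
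$$r\ge B'A/2=4096\cdot4\gamma B'L_j^q\ge4096(1+2\mu_j).$$

Condition on the levels, and let $n_j$ count the units of level $j$. If $n_j\le1+2\mu_j$, Lemma 5 bounds the expected minimum of the squared norm in (9) from below by $n_jr/(2A)\ge n_jB'/4$. Finally, Markov's inequality gives
$$\mathbb E\big[n_j\mathbf 1\{n_j\le1+2\mu_j\}\big]=\mu_j\,\mathbb P\big(\mathrm{Bin}(n-1,\mu_j/n)\le2\mu_j\big)\ge\mu_j/2.$$
Substituting in (9) proves the lemma. ∎

### B.4 From latent units to covariates

We use two embeddings.

**Embedding I** ($d\ge2q$). Take $D=\lfloor d/2\rfloor$ and
$$X=(p_1,\dots,p_D,\ p_1+t,\dots,p_D+t),$$
with a final zero if $d$ is odd. For $S=\{S_1<\dots<S_q\}$, let $y^{(a)}(x)$ be $x_S$ with its $a$th entry replaced by $x_{D+S_a}$.

**Embedding II** (any $d>q$). Take $D=q$, so that $S=\{1,\dots,q\}$, and
$$X=\big(p_1,\dots,p_q,\ (p_1+\dots+p_q+t)\bmod1,\ 0,\dots,0\big).$$
Let $y^{(a)}(x)$ be $x_S$ with its $a$th entry replaced by $x_{q+1}-\sum_{k\le q,\,k\ne a}x_k$.

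In either case, put
$$m_0(x)=\sum_{a=1}^q\big[G_a(x_S)-G_a(y^{(a)}(x))\big].\tag{10}$$
Then $m_0(X)=T_tG(p_S)$; for Embedding II this uses periodicity. Each term in (10) depends on $q$ coordinates, and the component norms sum to at most $C\|G\|_s$. Under Lebesgue measure, $x_S$ and $y^{(a)}(x)$ are both uniform modulo one, so $m_0$ is centered. Lemma 4(a) now gives
$$cL_1^{\kappa-s}\,m_0\in\mathcal C^0_{d,s}.\tag{11}$$

## C Proofs of the main results

*Proof of Proposition 1.* Fix $x$, and let $f$ be a random test on a finite probability space $\Omega$. Put $v_i=f(x_i)\in L^2(\Omega)$ and $\delta_k=\delta_k(\{v_1,\dots,v_n\})$.

Partition $\Omega$ according to the coordinate set $S$ of the test, with probabilities $w_S$. Apply Lemma 2 on each part under the conditional probability, and call the resulting widths $\delta_{k,S}$. Taking the direct sum of optimal subspaces gives $\delta_{Bk}^2\le\sum_Sw_S\delta_{k,S}^2$. Since the widths decrease and $N=n/B$,
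$$\sum_{k=0}^n\delta_k^2\le B\sum_{0\le k\le N}\delta_{Bk}^2\le CB.$$
By Lemma 1, some $z$ satisfies $\mathbb E_f(\sum_iz_if(x_i))^2\le C_0B$.

Von Neumann's minimax theorem now gives, for any finite set of tests, a law on signs that meets all their constraints. Multiplying by one fair sign makes the law symmetric without affecting the constraints. Compactness of the simplex gives a symmetric law that meets the constraints of all tests.

Tests are continuous, so the feasible pairs $(x,\nu)$ form a closed subset of a product of compact metric spaces, with a nonempty section at every $x$. The Kuratowski–Ryll-Nardzewski theorem supplies a Borel selection. ∎

*Proof of Theorem 1.* If $n\le B$, then $a_s(n,d)=1$, and independent signs have loss at most four because $|m|\le1$.

If $n>B$, each nonzero component $g_S$, divided by $\sqrt{\rho_s}\,\|g_S\|_s$, is a test. Proposition 1 and Minkowski's inequality give
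$$\ell(\pi^\star,m;x)\le\frac4n\,C_0B\rho_s\Big(\sum_S\|g_S\|_s\Big)^2\le4C_0\,a_s(n,d).$$

The middle inequality follows by integrating over $x$. The first follows from Theorem 2. Indeed, the worst-case loss of a design is at least its prior average, and an average over assignments is at least the minimum over them. ∎

*Proof of Theorem 2.* Use Embedding I if $d\ge2q$, and Embedding II otherwise. In both cases $cB\le B'\le B$. Let $P$ be the law of $X$, and take the prior in (11). By Lemma 6, the left side of the theorem is at least
$$\frac cn\,L_1^{q-2s}\,b^2\sum_j\mu_jL_j^{-q}.\tag{12}$$

1. Suppose $N\le2^{32q}$. Take $K=J=1$, $L_1=2^{16}$ and $\mu_1=\min\{n,B'\}$. Then $\mu_1\ge cn$, so (12) is at least $c$. This suffices, since $a_s(n,d)\le1+\log N\le C$.

2. Suppose $N>2^{32q}$. Choose $(K,J)$ by (8) with $w=\omega_s$. Since $\omega_s\le\log N$,
$$N^{1/q}M^{1-J}\ge N^{1/(2q)}>2^{16}.$$
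Let $L_1$ be the largest even integer not exceeding $N^{1/q}M^{1-J}$, and put $\mu_j=\gamma B'L_j^q$. Then $L_1\ge2^{16}$ and $L_J^q\le N$, so $\sum_j\mu_j\le2\gamma BN\le n$.

   Since $(q-2s)\omega_s\le1$, we also have
$$L_1^{q-2s}\ge2^{-q}e^{-1/(2q)}N^{1-2s/q}.$$
Thus (12) is at least
$$cN^{1-2s/q}\,\frac{B'}n\,Jb^2\ge cN^{-2s/q}\Lambda(\omega_s).\qquad∎$$

*Proof of Theorem 3.* Use Embedding II, with $L_1=2^{16}$ and $\mu_j=\gamma L_j^q$. In both parts, we choose $(K,J)$ so that $\mu=\sum_j\mu_j\le n^{1/(8q)}$.

1. *The covariate law.* Put $\eta=n^{-1/(2q)}$, and modify the embedded law in three ways.

   - For idle units, draw $X_1,\dots,X_q$ independently and uniformly, and let $X_{q+1}$ be their sum modulo one.
   - For the other units, add to the first $q+1$ coordinates, modulo one, an independent uniform vector from $[0,\eta]^{q+1}$.
   - For all units, make any remaining coordinates independent and uniform.

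   Any $q$ coordinates of an idle unit are independent and uniform. For the other units, every $q$-dimensional marginal density is at most $\eta^{-q}=\sqrt n$. Each $q$-dimensional marginal density of the mixture is therefore within $(\mu/n)\sqrt n\le n^{-3/8}$ of one.

2. *The perturbation.* The function $m_0$ is periodic and still vanishes at idle units. Let $m$ be a fixed multiple of $m_0$, and suppose the modification changes its value at each other unit by at most $\Delta$. Every signed sum then changes by at most $\Delta n'$, where $n'$ counts the units that are not idle. We have $\mathbb En'^2\le\mu+\mu^2\le2\mu^2$. By the inequality $(u+v)^2\ge u^2/2-v^2$, the lower bound of Lemma 6 for $m$ survives after halving it and subtracting $2\Delta^2\mu^2$.

3. *Part 1.* Choose $(K,J)$ by (8) with $w=(\log n)/(8q)$. For large $n$,
$$\mu\le L_J^q\le2^{16q}n^{1/(16q)}\le n^{1/(8q)}.$$
Take $m=cm_0\in\mathcal C^0_{d,\kappa}$. Lemma 6 gives the lower bound $cJb^2\ge c\Lambda(\log n)$. Since $\kappa\ge1/2$, we may take $\Delta=C\eta^{1/2}$, and then $\Delta^2\mu^2\le Cn^{-1/(4q)}$. Multiplying by $4/n$ proves part 1.

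4. *Part 2.* Take $q=2$, $J=1$ and $K=\lfloor(\log_2n)/8\rfloor$. Now $\mu$ is a constant, and $G=\sum_p\pm\Psi_{1,p}$. By (7) and the Poincaré inequality on each cell,
$$\|G\|^2_{H^1([0,1]^2)}\le CK4^{-K}.$$
The substitutions in (10) are fixed automorphisms of the torus. Hence $m=c\,2^KK^{-1/2}m_0$ is a centered sum of three smooth pair functions, each with $H^1$ norm at most $Cc$. Passing to canonical effects and extending from the cube are bounded operations on $H^1$. So $m\in\mathcal H_{d,1}$ for small enough $c$.

   Lemma 6 gives the lower bound $c\,4^KK^{-1}b^2=cK\ge c\log n$. By (6), $m$ has Lipschitz constant at most $C2^K$, so we may take $\Delta=C2^K\eta\le Cn^{-1/8}$. The perturbation term tends to zero, and multiplying by $4/n$ proves part 2. ∎

## References

[S] The source paper: the manuscript on logarithm-free minimax excess variance for pooled pairwise Sobolev classes under uniform covariates, to which this paper responds.

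N. Bansal, D. Dadush, S. Garg, and S. Lovett (2019). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing* 15.

J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.

H. Brezis and T. Gallouet (1980). Nonlinear Schrödinger evolution equations. *Nonlinear Analysis* 4.

M. Cytrynbaum (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

D. Dadush, S. Garg, S. Lovett, and A. Nikolov (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing* 15.

J. R. Dorronsoro (1985). A characterization of potential spaces. *Proceedings of the American Mathematical Society* 95.

C. Franks (2018). A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

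N. Kallus (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B* 80.

K. G. Larsen (2017). Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860.

J. Moser (1971). A sharp form of an inequality by N. Trudinger. *Indiana University Mathematics Journal* 20.

A. Newman, O. Neiman, and A. Nikolov (2012). Beck's three permutations conjecture: a counterexample and some consequences. *Proceedings of FOCS*.
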